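\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Eb}{\bar{\mathbb{E}}}

\begin{document}

\title{A short proof of module invariance in the local direct method for
dynamic networks with correlated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local direct method of Ramaswamy and Van den Hof estimates one module of a
dynamic network from a transformed equation, in which unmeasured nodes and
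confounding variables have been removed. Its central theorem gives conditions
on paths and confounding variables under which the transformation preserves the
target module. This paper proves that theorem, under the same conditions and
whenever the transformation is defined, without computing any transformed
module. The transformed equation of the target output is a combination of the
original equations that omits a certain set of nodes. A formal excitation of
those nodes moves the input and output of the target module and no other
measured node. Invariance follows because two vectors with disjoint supports
have product zero. A short proof of the accompanying consistency theorem is
also given, under its assumptions on the system representation, model set,
data-informativity and delays.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{dynamic} network consists of node signals that are coupled
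through linear dynamic systems, called modules. In local module identification
the topology is known, and one module is to be estimated from a selection of
the node signals. The direct prediction error method \cite{Ljung} was carried
over to this problem in \cite{VdH13}. Unmeasured nodes were treated in
\cite{Dankers16}, and the conditions on confounding variables were relaxed in
\cite{Dankers17}.

For disturbances that are correlated over the nodes, Ramaswamy and Van den Hof
\cite{RV} developed the \emph{local direct method}, extending the full input
case of \cite{VdH19}. They transform the network into a MIMO estimation
problem. Since this changes the modules, the method rests on their module
invariance result \cite[Theorem 1]{RV}, which says when the target module is
preserved. All three of their signal selection algorithms are designed to meet
its conditions.

In this paper we give a simpler proof of that theorem. The original proof
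derives expressions for the transformed module and shows that their correction
terms vanish. We evaluate the transformed equation on a single test vector
instead. This removes the expressions, the distinction between four cases, and
the analysis of the block structure of a spectral factor. To cover the whole
route to a consistent estimate, we also prove the consistency result
\cite[Theorem 2]{RV}. No lemma of \cite{RV} is assumed.

The network is specified in Section \ref{sec:setup}, and earlier work is
discussed in Section \ref{sec:avail}. Section \ref{sec:concepts} fixes the
notation. The argument is outlined in Section \ref{sec:line}, the results are
stated in Section \ref{sec:main}, and Section \ref{sec:disc} compares the
proofs. All proofs are given in full in the appendices.

\section{Network and identification setup}
\label{sec:setup}
We consider $L$ scalar node signals that satisfy
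\begin{equation}\label{eq:net}
 w = G(q)w + u + v, \qquad v = H(q)e,
\end{equation}
with $q$ the forward shift, where
\begin{itemize}
\item $G$ is proper and rational with zero diagonal, and $(I-G)^{-1}$ is
stable;
\item the network is well posed, i.e., all principal minors of $I-G(\infty)$
are nonzero;
\item $e$ is white noise with $\mathrm{cov}(e)=I$, and $H$ is square, rational,
proper and stable, with $\det H\not\equiv 0$;
\item $u$ is an external excitation.
\end{itemize}
This includes the networks of \cite[eq. (6)]{RV}. The target module is
$G_{ji}$, $i\ne j$. The transformed modules do not depend on $u$, so we take
$u=0$ until Section \ref{sec:ident}.

An identification setup consists of a set $\Y\ni j$ of predicted outputs and a
set $\D\ni i$ of predictor inputs, with $\Y\setminus\{j\}\subseteq\D$.

\section{Available results and problem specification}
\label{sec:avail}
The closest earlier results and ideas are the following.
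\begin{itemize}
\item Elimination of unmeasured nodes (immersion), and the parallel path and
loop condition under which it preserves $G_{ji}$, are due to \cite{Dankers16}.
\item The transformation of Section \ref{sec:rep} and both theorems below are
due to \cite{RV}. So is the observation, reproved here, that absence of
confounding variables makes the immersed disturbances uncorrelated
\cite[Lemma 1]{RV}. A variant of the invariance result is used in \cite{RBV}.
\item Network transformations are described as premultiplications of
\eqref{eq:net} in \cite{Weerts20}.
\item Postmultiplication by a vector that moves $w_i$ and no other relevant
input occurs in the identifiability proof of \cite[Theorem 2]{Weerts18}. There
all nodes are measured and the vector comes from a rank assumption. The same
idea underlies the controlled direct effect in causal inference \cite{Pearl}.
\end{itemize}
Our problem is to prove the invariance theorem without tracking the modules
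through the transformation. The contribution is to construct a test vector
directly from the conditions of the theorem, and to show that it accounts for
immersion and for the removal of confounding variables at once.

\section{Concepts and notation}
\label{sec:concepts}
As in \cite{RV}, let $\Q=\Y\cap\D$ and $\Uu=\D\setminus\Q$. If $j\notin\Q$, the
node $j$ is also denoted by $o$; otherwise there is no node $o$. The measured
nodes are $\Y\cup\Uu=\D\cup\{j\}$, indicated by a subscript $m$, and $\Z$ is
the set of remaining nodes. Vectors are ordered as $(\Y,\Uu,\Z)$.

The graph has an edge $w_l\to w_k$ if $G_{kl}\neq0$, and an edge $e_l\to w_k$
if $H_{kl}\ne0$.

\begin{definition}
A path or loop is \emph{unmeasured} if all its interior nodes lie in $\Z$. In
particular, a single edge is an unmeasured path. A source $e_l$ is a
\emph{confounding variable} for two sets of measured nodes if it has an
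unmeasured path to each of them. \hfill$\Box$
\end{definition}

We use one elementary fact about a square matrix $X$ over a field.
\begin{itemize}
\item[(P)] An off-diagonal entry $(k,l)$ of $(I-X)^{-1}$ is zero unless the
graph of $X$ has a path from $l$ to $k$.
\end{itemize}
Indeed, by the Cayley--Hamilton theorem the inverse, if it exists, is a
polynomial in $X$.

An identity between signals of the form $X(q)e$ is understood as an identity
between the rational matrices $X$. The cross spectrum of $X_1e$ and $X_2e$ is
$X_1X_2^*$, with $X^*(z)=X(1/z)^T$. The signals are \emph{uncorrelated} if it
is zero. Thus the multipliers applied to \eqref{eq:net} need not be stable.

\section{Main results - Line of reasoning}
\label{sec:line}
The invariance theorem splits $\Uu$ into sets $\A$ and $\B$, where $\A$ shares
no confounding variable with the other measured nodes. Put
\begin{equation}\label{eq:I}
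 \I=(\A\cup\Q)\setminus\{j\},
\end{equation}
the complement of $\{j\}\cup\B\cup\Z$. There are four steps.
\begin{enumerate}
\item The transformed equation for $w_j$ is a combination of the equations
\eqref{eq:net}, with a row vector of weights $p$.
\item The vector $p$ vanishes on $\I$. Hence this equation is insensitive to
excitations at the nodes in $\I$.
\item There is a formal excitation $d$ at the nodes in $\I$ whose response is
$1$ at $w_i$, $G_{ji}$ at $w_j$, and $0$ at all other measured nodes. Inserting
this response into the transformed equation shows that its module
$\bar G_{ji}$ satisfies
\[ G_{ji}-\bar G_{ji}=p\,d=0. \]
\item Under the conditions of Theorem \ref{th:cons}, the transformed equation
is estimated consistently, and with it $G_{ji}$.
\end{enumerate}

\section{Main results - Derivations}
\label{sec:main}

\subsection{System representation (Step 1)}
\label{sec:rep}
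The same signals can be represented with many different modules
\cite{Weerts20}, so the theorem concerns a specific transformation. It is the
one of \cite[Appendix A]{RV}, which we restate.

\emph{(T1) Immersion.} Premultiply $(I-G)w=v$ by
\[ \Omega=\begin{bmatrix} I & G_{m\Z}(I-G_{\Z\Z})^{-1}\end{bmatrix}. \]
This eliminates $w_\Z$, and the disturbance becomes $\breve v=\breve He$ with
$\breve H=\Omega H$. The matrix $\breve H$ has full row rank.

\emph{(T2) Removal of confounding variables.} We use the classical spectral
factorization theorem \cite{Youla}, \cite[Ch. 9]{AM} in the following form. If
$\breve H$ is rational, of full row rank and without poles on the unit circle,
then the stationary process $\breve v$ has a unique monic, stable,
minimum-phase rational spectral factor $\tilde H$. Moreover
$\breve v=\tilde H\eta$, where $\eta$ is the innovation
\begin{equation}\label{eq:innov}
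 \eta(t)=\breve v(t)-\Pi_{t-1}\breve v(t),
\end{equation}
and $\Pi_{t-1}$ is the orthogonal projection onto the closed span of the
components of $\breve v(s)$, $s<t$.\footnote{Absence of poles on the unit
circle is implicit in \cite{RV}: otherwise no stable factor $\tilde H$ exists
and the transformation is undefined. Poles outside the circle are allowed, with
$\breve H$ acting as a two-sided filter.} Now premultiply the immersed
equations by
\[ K=\begin{bmatrix} I & -\tilde H_{\Y\Uu}\tilde H_{\Uu\Uu}^{-1}\end{bmatrix}.\]
This leaves one equation for each node in $\Y$. Since $K\tilde H$ has the form
$[\,S\;\;0\,]$, their disturbance is $K\breve v=S\eta_\Y$.

\emph{(T3) Normalization.} If there is a node $o$, use its equation to
eliminate $w_o$ from the equations of $\Q$. Then divide every equation by the
coefficient of its own node signal. The divisors are nonzero: as
$K(\infty)=[\,I\;\;0\,]$, their values at infinity are pivots in a Gaussian
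elimination of $I-G(\infty)$, hence ratios of its principal minors.

The result is
\begin{equation}\label{eq:out}
 w_\Y=\bar Gw_\D+\bar v,
\end{equation}
with $\bar G_{kk}=0$ for $k\in\Q$. This $\bar G$ is the matrix in
\cite[eq. (8)]{RV}. The remaining operations in \cite{RV} write $\bar v$ as
$\bar H\xi_\Y$ with $\xi_\Y$ white, and rearrange the equations of $\Uu$. They
do not alter $\bar G$. We need only the following properties.

\begin{proposition}\label{prop:p}
Suppose that $\breve H$ has no poles on the unit circle. Then there are
rational row vectors $p$ and $\gamma$ such that
\begin{enumerate}
\item[(i)] $p(I-G)x=x_j-\sum_{k\in\D\setminus\{j\}}\bar G_{jk}x_k$ for every
rational vector $x$;
\item[(ii)] $p_k=0$ for $k\in\Q\setminus\{j\}$;
\item[(iii)] $p_m\breve v=\gamma\eta_\Y$.
\end{enumerate}
\end{proposition}
{\bf Proof:} Appendix \ref{app:p}.

\subsection{Module invariance result (Steps 2-3)}
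The conditions below are those of \cite{RV}, expressed through unmeasured
paths.\footnote{In \cite{RV} certain paths and loops are required to pass
through a measured node. As in the proof given there, this refers to an interior
node.}

\begin{condition}[parallel paths and loops]\label{c:path}
Apart from the edge $G_{ji}$ there is no unmeasured path from $w_i$ to $w_j$,
and there is no unmeasured loop from $w_j$ to itself. \hfill$\Box$
\end{condition}

\begin{condition}\label{c:conf}
The set $\Uu$ is the disjoint union of $\A$ and $\B$, and the network
\eqref{eq:net} has no confounding variable for $\A$ and $\Y\cup\B$.
\hfill$\Box$
\end{condition}

\begin{theorem}[Module invariance {\cite[Theorem 1]{RV}}]\label{th:inv}
Consider a network as in Section \ref{sec:setup} for which \eqref{eq:out} is
defined, i.e., $\breve H$ has no poles on the unit circle. Suppose that
Condition \ref{c:path} holds, and that
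\begin{itemize}
\item[a.] $\A$ and $\B$ satisfy Condition \ref{c:conf};
\item[b.] $i\in\A\cup\Q$;
\item[c.] there is no unmeasured path from $w_i$ or $w_j$ to $w_\B$.
\end{itemize}
Then $\bar G_{ji}=G_{ji}$.
\end{theorem}
{\bf Proof:} Appendix \ref{app:inv}.

\begin{example}
Let $G_{12}$ be the target module in the stable network
\begin{align*}
w_1&=G_{12}w_2+G_{13}w_3+e_1+he_3, & w_2&=G_{24}w_4+e_2,\\
w_3&=G_{32}w_2+e_3, & w_4&=G_{41}w_1+e_4,
\end{align*}
where $h$ and all modules are stable and strictly proper. Take $\Y=\{1\}$,
$\A=\I=\{2\}$, $\B=\{3\}$ and $\Z=\{4\}$. The weights, the response $x$ and the
excitation $d=(I-G)x$ of Section \ref{sec:line} are
\begin{align*}
p&=(1,\;0,\;-h,\;0),\\
x&=(G_{12},\;1,\;0,\;G_{41}G_{12})^T,\\
d&=(0,\;1-G_{24}G_{41}G_{12},\;-G_{32},\;0)^T.
\end{align*}
If $G_{32}=0$, all conditions hold and $p$ and $d$ have disjoint supports. So
$\bar G_{12}=G_{12}$, although $\bar G_{13}=G_{13}+h$. If $G_{32}\neq0$,
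condition c fails, and the same product gives the error
$G_{12}-\bar G_{12}=hG_{32}$. \hfill$\Box$
\end{example}

\subsection{Identification result (Step 4)}
\label{sec:ident}
The consistency theorem of \cite{RV} takes as its hypothesis that the measured
signals are described by a stable and well-posed network
\begin{equation}\label{eq:full}
 w_m=\bar G_mw_m+\bar H_m\xi+\bar u,\qquad
 \bar H_m=\mathrm{diag}(\bar H,\bar H_{\Uu\Uu}).
\end{equation}
Here $\bar G_m$ is proper and rational, $\bar H_m$ is rational, monic, stable
and stably invertible, $\xi$ is white, and the rows in $\Y$ are
\begin{equation}\label{eq:rows}
 w_\Y=\bar Gw_\D+\bar H\xi_\Y+\bar u_\Y .
\end{equation}
The external term $\bar u$ is quasi-stationary and uncorrelated with $\xi$, and
$\bar u_\Y$ is known. Setting $\bar u=0$ gives the formulas of
\cite{RV}.\footnote{We retain $\bar u$ because condition b below requires
external excitation if $\Q\neq\emptyset$: then $\kappa$ has more components
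than $\xi$.}

Consider rational models of bounded order, with $\bar G(\theta)$ proper and
$\bar H(\theta)$ monic. Let $\hat\theta_N$ minimize
$\frac1N\sum_{t=0}^{N-1}\varepsilon^TW\varepsilon$, where $W>0$ and
\begin{equation}\label{eq:pe}
 \varepsilon(\theta)=\bar H(\theta)^{-1}
 \left[w_\Y-\bar G(\theta)w_\D-\bar u_\Y\right].
\end{equation}
Like \cite{RV}, we assume the regularity conditions of the prediction error
convergence theorem \cite[Theorem 8.2]{Ljung}. These are a uniformly stable
model structure on a compact parameter set, and data generated by stable
filters from bounded external signals and independent noise with bounded
moments of some order above four. That theorem states that $\hat\theta_N$
converges with probability one to the set of minimizers of
\[
 \bar V(\theta)=\Eb\,\varepsilon^TW\varepsilon,\qquad
 \Eb=\lim_{N\to\infty}\tfrac1N\textstyle\sum_{t=1}^N\mathbb{E}.
\]

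\begin{theorem}[Consistency {\cite[Theorem 2]{RV}}]\label{th:cons}
Assume the representation \eqref{eq:full} and the above regularity conditions.
Let $\F_n$ consist of the $k\in\Uu$ with $\mathbb{E}\,\xi_k(t)\xi_\Y(t)=0$, and
let $\F=\Uu\setminus\F_n$. Suppose that
\begin{itemize}
\item[a.] $(\bar G,\bar H)=(\bar G(\theta_0),\bar H(\theta_0))$ for some
parameter $\theta_0$;
\item[b.] the spectrum of $\kappa=(w_\D^T,\ \xi_\Q^T,\ w_o-\bar u_o)^T$ is
positive definite at sufficiently many frequencies;\footnote{Spectra are
densities with respect to a common measure, so that spectral lines are allowed.
The set on which $\Phi_\kappa>0$ must retain positive measure after deletion of
any $n$ points. Here $n$, determined by the model orders, bounds the total
number of poles and zeros of the nonzero entries of $\bar G$, $\bar H$,
$\bar G-\bar G(\theta)$ and $\bar H-\bar H(\theta)$.}
\item[c.] every path or loop from $w_{\Y\cup\F}$ to $w_\Y$ has a delay, both in
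\eqref{eq:rows} and in the models; and for each $k\in\F_n$, either every path
from $w_{\Y\cup\F}$ to $w_k$ in \eqref{eq:full} has a delay, or every path from
$w_k$ to $w_\Y$ in the models has a delay.
\end{itemize}
Then $\bar G(\hat\theta_N)$ and $\bar H(\hat\theta_N)$ are consistent estimates
of $\bar G$ and $\bar H$.
\end{theorem}
{\bf Proof:} Appendix \ref{app:cons}.

When the hypotheses of both theorems hold, $\bar G_{ji}(\hat\theta_N)$ is a
consistent estimate of the original module $G_{ji}$.

\section{Discussion}
\label{sec:disc}
The proof of Theorem \ref{th:inv} in \cite{RV} consists of three lemmas and a
concluding calculation. The first lemma survives as two sentences in Appendix
\ref{app:inv}. The other parts are replaced as follows.
\begin{itemize}
\item The second lemma traces $\bar G_{ji}$ through the transformation, in four
cases according to the positions of $i$ and $j$. The concluding calculation
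then treats the corrections due to immersion and those due to confounding
separately. One test vector in the original network replaces all of this. The
immersed modules never appear.
\item The third lemma establishes a block pattern of $\tilde H$, which is then
carried through $\tilde H_{\Y\Uu}\tilde H_{\Uu\Uu}^{-1}$. Here $\tilde H$
serves only to define $\bar G$. The weights $p_\A$ vanish by a single
correlation with $\breve v_\A$.
\end{itemize}

The argument also shows how little the theorem depends on (T2). It applies to
any rational $K=[\,I\;\;K_\Uu\,]$ for which (T3) is defined and $K\breve v$ is
uncorrelated with $\breve v_\A$. Neither causality of $K$ nor whiteness of the
residual plays a role.

The proof of Theorem \ref{th:cons} is the classical orthogonality argument of
\cite{Ljung,VdH13,RV}. It is shortened by inspecting one feedthrough column at
a time, which avoids a block expansion of the closed-loop transfer matrix.

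Other statements of \cite{RV} are not reproved here. These are the existence of
the full representation \eqref{eq:full}, the translation of the delay
conditions to the original network, and the maximum likelihood formula. The
first is a hypothesis of Theorem \ref{th:cons}, as it is in \cite{RV}, and
none is used for Theorem \ref{th:inv}.

\section{Conclusions}
Wherever the transformation of the local direct method is defined, its
invariance conditions separate the supports of two vectors. The condition on
confounding variables keeps the weights of the transformed equation outside
$\I$. The remaining conditions keep a test excitation inside $\I$. The change
in the target module is the product of the two, and is therefore zero.

\appendices

\section{Proof of Proposition \ref{prop:p}}
\label{app:p}
Step (T3) only rescales equation $j$, since either $j=o$ or there is no node
$o$. Let $c$ be the scale factor, let $K_j$ and $S_j$ be row $j$ of $K$ and
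$S$, and put $p=cK_j\Omega$ and $\gamma=cS_j$. Then (i) is the definition of
row $j$ of $\bar G$. The identity blocks in $\Omega$ and $K$ give $p_m=cK_j$
and (ii). Finally, (iii) follows from $K\breve v=S\eta_\Y$. \hfill$\Box$

\section{Proof of Theorem \ref{th:inv}}
\label{app:inv}
Take $p$ from Proposition \ref{prop:p} and $\I$ from \eqref{eq:I}.

\emph{The weights vanish on $\I$.} By (P), $\breve H_{kl}\ne0$ requires an
unmeasured path from $e_l$ to $w_k$. So by Condition \ref{c:conf},
$\breve v_\A$ and $\breve v_{\Y\cup\B}$ are driven by disjoint sets of
components of $e$, and are uncorrelated. The past of $\breve v_\A$ is then
orthogonal to $\breve v_\Y(t)$ and to the past of $\breve v_{\Y\cup\B}$, so it
drops out of the projection \eqref{eq:innov} that defines $\eta_\Y(t)$. Hence
$\eta_\Y$ lies in the closed span of $\breve v_{\Y\cup\B}$ and is also
uncorrelated with $\breve v_\A$. Taking the cross spectrum of (iii) with
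$\breve v_\A$ leaves
\[ p_\A\Phi_{\breve v_\A}=0 . \]
The rational matrix $\Phi_{\breve v_\A}$ is nonsingular, because $\breve H$ has
full row rank. Thus $p_\A=0$, and with (ii) we have $p_\I=0$.

\emph{The excitation vanishes outside $\I$.} Let $\R$ be the set of nodes in
$\Z$ that are reached from $w_i$ or $w_j$ by an unmeasured path. Define
\[
 x_i=1,\quad x_j=G_{ji},\quad
 x_\R=(I-G_{\R\R})^{-1}(G_{\R i}+G_{\R j}G_{ji}),
\]
and $x_k=0$ otherwise. The inverse exists by well-posedness. Then $d=(I-G)x$
satisfies $d_k=0$ for all $k\in\{j\}\cup\B\cup\Z$:
\begin{itemize}
\item For $k\in\R$ this is the definition of $x_\R$.
\item For $k=j$, Condition \ref{c:path} gives $G_{j\R}=0$, so that
$d_j=x_j-G_{ji}x_i=0$.
\item For $k\in\B\cup(\Z\setminus\R)$ we have $x_k=0$, since $i\notin\B$ by
condition b. No edge leads from $\{i,j\}\cup\R$ to $k$, by condition c if
$k\in\B$ and by the definition of $\R$ otherwise. So $(Gx)_k=0$ as well.
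\end{itemize}

Among the measured nodes, $x$ vanishes outside $\{i,j\}$. Therefore (i) gives
\[
 G_{ji}-\bar G_{ji}=p(I-G)x=p\,d=0 .
\]
\hfill$\Box$

\section{Proof of Theorem \ref{th:cons}}
\label{app:cons}
Fix $\theta$, and put $\Delta G=\bar G-\bar G(\theta)$,
$\Delta H=\bar H-\bar H(\theta)$ and
$\delta=\varepsilon(\theta)-\varepsilon(\theta_0)=\varepsilon(\theta)-\xi_\Y$.

\emph{The minimum.} Since the noise models are monic, \eqref{eq:pe} shows that
$\delta(t)$ equals $\Delta G(\infty)w_\D(t)$ plus a stable filtering of
$(w_m,\bar u_\Y)$ up to time $t-1$. The second term is uncorrelated with
$\xi_\Y(t)$, because \eqref{eq:full} is causal and stable.

Suppose that column $k$ of $\Delta G(\infty)$ is nonzero. Then the model
$\theta$ or $\theta_0$ has an edge without delay from $w_k$ to $w_\Y$. By
condition c it follows that $k\in\F_n$, and that every path from
$w_{\Y\cup\F}$ to $w_k$ in \eqref{eq:full} has a delay. The feedthrough from
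$\xi$ to $w_m$ is $(I-\bar G_m(\infty))^{-1}$. So by (P), the only components
of $\xi(t)$ that enter $w_k(t)$ are those in $\F_n$, and $w_k(t)$ is
uncorrelated with $\xi_\Y(t)$.

Thus $\Eb\,\delta(t)\xi_\Y^T(t)=0$, and
\[ \bar V(\theta)=\bar V(\theta_0)+\Eb\,\delta^TW\delta . \]
Hence $\theta$ is a minimizer if and only if $\delta$ has zero power.

\emph{Uniqueness.} Let $\zeta=(w_\D^T,\ \xi_\Y^T)^T$ and
$\Delta=[\,\Delta G\;\;\Delta H\,]$. Equations \eqref{eq:rows} and
\eqref{eq:pe} give $\bar H(\theta)\delta=\Delta\zeta$, so a minimizer satisfies
$\Delta\Phi_\zeta\Delta^*=0$ away from the poles involved. By row $o$ of
\eqref{eq:rows}, $\kappa=J\zeta$ for a square rational matrix $J$, with $J=I$
if there is no node $o$. So $\Phi_\kappa=J\Phi_\zeta J^*>0$ implies
$\Phi_\zeta>0$, away from the poles of $J$. By condition b, every entry of
$\Delta$ then has more zeros than a nonzero entry can have, and $\Delta=0$.

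Every minimizer of $\bar V$ therefore yields $(\bar G,\bar H)$, and the
convergence theorem quoted in Section \ref{sec:ident} gives consistency.
\hfill$\Box$

\end{document}
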